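# How often can the optimality of a sparse approximation be checked?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A best $M$-term approximation from an incoherent dictionary can be recognized a posteriori when its smallest coefficient stands well above the correlations of the residual with the atoms. Compressible or noisy signals need not show such a gap. We ask for what proportion of signals an efficient test can certify the best approximation, and we determine the best possible guarantee. To any incoherent dictionary and any smooth signal density we attach a number $\kappa$. We give a simple test which fails with probability at most $4\kappa$, and show that no polynomial-time test guarantees less unless $\mathrm{NP}\subset\mathrm{BPP}$. Finding the best approximation turns out to be easier than checking it. Orthogonal Matching Pursuit misses it with probability at most $2\kappa$, which is optimal in polynomial time under the planted clique hypothesis, and quasi-polynomial time makes the constant arbitrarily small.

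## 1. INTRODUCTION

Best $M$-term approximation is NP-hard [2], so it is usually computed with heuristics such as Orthogonal Matching Pursuit (OMP) [3]. Gribonval, Figueras i Ventura and Vandergheynst [1] showed that the result can sometimes be certified afterwards, whatever algorithm produced it. They also suggested that most signals of interest may be easy instances of the problem.

Their test requires a gap between the retained coefficients and the correlations left in the residual. So do later optimality conditions for subset selection [4, 5]. When such a test abstains, the approximation may be suboptimal, or the test may be too crude, or no efficient test may be able to conclude. This leads to our question: *how often can optimality be checked, and can it be checked as often as it can be attained?*

We answer it for dictionaries of small coherence. The results differ from earlier work in three ways.

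- **Optimality is exact, and no gap is assumed.** For arbitrary signals, the guarantees in [6, 7] hold up to a factor. The recovery conditions in [8], which are the closest to our deterministic estimates, exploit coefficient decay but require the smallest coefficient to exceed twice the noise norm.
- **The dictionary is fixed and the signal density is arbitrary.** As in the smoothed analysis of binary optimization [9], we show that near ties are rare. Here we must control exchanges of all sizes at once, without independence and without losing a constant. We do this by extending a ballot identity of Daniels [10].
- **The constants are optimal among all polynomial-time procedures,** under standard hypotheses. They are $4$ for checking and $2$ for finding.

### Reading guide

Section 2 contains the test, the theorems and some examples. Sections 3 and 4 prepare the proofs of the positive results, which are completed in Section 5. Section 6 proves sharpness. The quasi-polynomial algorithm is in the Appendix.

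## 2. MAIN CONCEPTS AND RESULTS

The dictionary $\mathbf\Phi$ consists of $L>M$ unit atoms $\mathbf g_k\in\mathbb R^N$. Throughout, we assume
$$|\langle \mathbf g_j,\mathbf g_k\rangle|\le\mu\quad(j\ne k),\qquad 0<\mu M\le 1/5. \tag{1}$$

For a set $I$ of $M$ indices, the *approximation on $I$* is the decomposition $\mathbf y=\mathbf\Phi x+\mathbf e$ given by orthogonal projection onto the atoms of $I$. We call $I$ *optimal* if it minimizes $\|\mathbf e\|$. Any $2M$ atoms are linearly independent, so two supports tie only on a proper quadric. Almost every signal therefore has a unique optimal support.

As in [1], $|\mathbf e|_d$ is the $\ell^2$ norm of the $d$ largest correlations $|\langle\mathbf e,\mathbf g_k\rangle|$. We write $\alpha_1\le\dots\le\alpha_M$ for the magnitudes $|x_k|$, $k\in I$, and set
$$Q:=1+\frac1\mu,\qquad s_d:=(1+\mu)\frac{Q-M-d}{Q-M+d},\qquad \nu:=\frac1{Q-2M}.$$
By (1), $Q>5M$ and $\mu\le\nu\le5\mu/3$.

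### 2.1. Main theorems

**Theorem 1 (The test).** *If the approximation on $I$ satisfies*
$$|\mathbf e|_d<s_d\,(\alpha_1^2+\dots+\alpha_d^2)^{1/2}\qquad\text{for }d=1,\dots,M, \tag{2}$$
*then $I$ is the unique optimal support.*

Now let $\mathbf y$ be random, with a $C^1$ density $p$. With $t_-:=\max(-t,0)$, define
$$\mathcal J:=\int |\mathbf e|_1\sum_{k\in I}\Big(\operatorname{sign}(x_k)\,\langle\nabla p(\mathbf y),\mathbf g_k\rangle\Big)_-\,d\mathbf y,\qquad \kappa:=\nu\,\mathcal J, \tag{3}$$
where $I,x,\mathbf e$ describe the best approximation of $\mathbf y$. The number $\mathcal J$ is scale invariant and convex in $p$. It measures how fast the density drops when the retained coefficients grow.

**Theorem 2 (Most signals).**

*(a) The best approximation fails the test (2) with probability at most $4\kappa$.*

*(b) The result of $M$ steps of OMP differs from the best approximation with probability at most $2\kappa$.*

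For the converse, a *test* is any randomized polynomial-time algorithm which, given $(\mathbf\Phi,\mathbf y,I)$, accepts or abstains, and never accepts a non-optimal $I$. It fails when it abstains on the optimal support. A *solver* is a randomized polynomial-time algorithm which, given $(\mathbf\Phi,\mathbf y,M)$, returns a support. It fails when that support is not optimal. Real inputs may be read to any polynomial number of bits.

The *planted clique hypothesis* (see [11]) is used in the following form. For every fixed $\beta\in(0,1/2]$, no randomized polynomial-time algorithm distinguishes, with probability tending to one, the random graph $G(L,\beta)$ from the same graph with a clique planted on $\lceil L^{1/3}\rceil$ random vertices.

**Theorem 3 (Sharpness).** *Let $\kappa_0,\eta>0$.*

*(a) Unless $\mathrm{NP}\subset\mathrm{BPP}$, every test fails with probability greater than $\min(1,4\kappa_0)-\eta$ for some $(\mathbf\Phi,M,p)$ satisfying (1) and $\kappa\le\kappa_0$.*

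*(b) Under the planted clique hypothesis, every solver fails with probability greater than $\min(1,2\kappa_0)-\eta$ for some such $(\mathbf\Phi,M,p)$.*

**Theorem 4 (Finding with more time).** *For every integer $R\ge1$, there is an algorithm using $\mathrm{poly}(N)\,L^{O(R^2\log^2L)}$ operations which misses the best approximation with probability at most $\kappa/R$.*

### 2.2. What the results mean

For a given bound on $\kappa$, the best failure probabilities that can be guaranteed in polynomial time are as follows.

| Task | Failure probability | Attained by | Optimal unless |
|---|---|---|---|
| Checking | $\min(1,4\kappa)$ | the test (2) | $\mathrm{NP}\subset\mathrm{BPP}$ |
| Finding | $\min(1,2\kappa)$ | OMP | planted clique is easy |

Once the correlations are known, (2) costs two sorts and uses only one number about the dictionary. Yet no polynomial-time test with access to the whole Gram matrix has a better guarantee in terms of $\kappa$.

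For $1/4<\kappa<1/2$, OMP is exactly optimal on a fixed proportion of signals, while no test can be guaranteed to confirm any fixed proportion. For larger constant $\kappa$, finding remains quasi-polynomial and checking is NP-hard.

### 2.3. An explicit estimate

**Proposition 1.** *Let $\mathbf y=\mathbf y_0+\sigma\mathbf z$, with $\mathbf y_0$ fixed and $\mathbf z$ standard Gaussian. Put $\Lambda:=2M(1+\log(L/M))$. For every sequence $c$ with at most $M/2$ nonzero entries,*
$$4\kappa\le15\,\mu\left(\Lambda+\sqrt\Lambda\;\frac{|\mathbf y_0-\mathbf\Phi c|_M}{\sigma}\right).$$

### 2.4. Examples

**Signals with a gap.** We have $s_d\ge s_M=1-(2M-1)\mu$, so (2) holds whenever
$$|\mathbf e|_1<(1-(2M-1)\mu)\,\alpha_1. \tag{4}$$
The $\ell^0$ test of [1], used with the coherence bound, requires this inequality with $|\mathbf e|_{2M}$ added on the left.

**Power-law decay.** Suppose the coefficient magnitudes are $k^{-r}$, $1\le k\le M$, and $|\mathbf e|_1=(M+1)^{-r}$. Condition (4) forces $\mu M(2M-1)<r$. On the other hand, $\alpha_d/|\mathbf e|_1\ge1+rd/(M+1)$, so the computation in Section 5.2 gives (2) as soon as $4\nu(M+1)\le r$. The certified range grows from order $\mu^{-1/2}$ to order $\mu^{-1}$ terms.

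**Union of incoherent bases.** For the Dirac and Hadamard bases, $L=2N$ and $\mu=N^{-1/2}$. Take any combination of at most $M/2$ atoms and add white noise of any positive level. The test fails with probability at most $30M(1+\log(2N/M))/\sqrt N$. In particular, when $M=o(\sqrt N/\log N)$, it certifies the best approximation on all but a vanishing fraction of the unit sphere.

## 3. CORE ELEMENTS OF THE PROOFS

For every sequence $h$ and index $l$, (1) gives $|\langle\mathbf\Phi h,\mathbf g_l\rangle-h_l|\le\mu(\|h\|_1-|h_l|)$. Hence
$$\operatorname{sign}(h_l)\langle\mathbf\Phi h,\mathbf g_l\rangle\ \ge\ (1+\mu)|h_l|-\mu\|h\|_1=(1+\mu)\Big(|h_l|-\frac{\|h\|_1}{Q}\Big). \tag{5}$$

Put $\theta:=|\mathbf e|_1/(1+\mu)$. The definitions give
$$\frac{|\mathbf e|_1}{s_d}=\theta\Big(1+\frac{2d}{Q-M-d}\Big)\le\theta(1+2\nu d). \tag{6}$$
We say that an approximation has **slope** $\lambda$ if $\alpha_d>\theta(1+\lambda d)$ for $d=1,\dots,M$.

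The first lemma is a standard exchange condition (compare [12]).

**Lemma 1.** *If $I$ is optimal, then $\alpha_1\ge\theta$.*

**Proof.** Let $i\in I$ and $j\notin I$. Dropping $\mathbf g_i$ and fitting the new residual with $\mathbf g_j$ gives squared error
$$\|\mathbf e\|^2+x_i^2-\langle\mathbf e+x_i\mathbf g_i,\mathbf g_j\rangle^2.$$
This is at least $\|\mathbf e\|^2$, so $|\langle\mathbf e,\mathbf g_j\rangle|\le(1+\mu)|x_i|$. □

The next lemma follows the analysis in [8]. Because $\mathbf e$ is orthogonal to the atoms of $I$, the residual enters only once.

**Lemma 2.** *Let $C\subset I$ have $M-d$ elements, $d\ge1$. Write the residual of the projection onto the atoms of $C$ as $\mathbf e^C=\mathbf e+\mathbf\Phi h$, with $h$ supported in $I$. Let $H:=\max_{k\in I\setminus C}|x_k|$. Then*
$$\|h\|_1\le \frac{Q\,dH}{Q-M+d}.$$
*If $H>\theta(1+2\nu d)$, the atoms most correlated with $\mathbf e^C$ have their indices in $I\setminus C$.*

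**Proof.** We have $h=x$ on $I\setminus C$. For $l\in C$ we have $\langle\mathbf\Phi h,\mathbf g_l\rangle=0$, so $|h_l|\le\|h\|_1/Q$ by (5). Summing over $I$ gives the first claim.

By (5), some atom of $I\setminus C$ has absolute correlation at least $(1+\mu)H-\mu\|h\|_1$ with $\mathbf e^C$. Atoms outside $I$ have at most $|\mathbf e|_1+\mu\|h\|_1$. The difference is at least $s_dH-|\mathbf e|_1$, which is positive by (6). □

**Lemma 3.** *Let $I$ be optimal for $\mathbf y$, and let $k\in I$ with $x_k\neq0$. Then $I$ is optimal for $\mathbf y+t\operatorname{sign}(x_k)\mathbf g_k$ for all $t\ge0$.*

**Proof.** The error on a support containing $k$ does not depend on $t$. There are finitely many supports, and the set of $t$ for which $I$ is optimal is closed. It thus suffices to show that whenever $I$ and some $J\not\ni k$ are both optimal, the squared error on $J$ has a positive derivative in $t$.

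At such a tie, let $x,\mathbf e$ and $x',\mathbf e'$ describe the approximations on $I$ and $J$. The derivative is $2\operatorname{sign}(x_k)\langle\mathbf e',\mathbf g_k\rangle$. Put $h:=x-x'$ and $\tau:=\|h\|_1/Q>0$, so that $\mathbf\Phi h=\mathbf e'-\mathbf e$. We apply (5) three times.

- For $l\in I\cap J$, it gives $|h_l|\le\tau$.
- For $l\in J\setminus I$, with Lemma 1 for $I$, it gives $|x'_l|=|h_l|\le|x_k|+\tau$.
- For $l\in I\setminus J$, with Lemma 1 for $J$ and the previous bound, it gives $|h_l|\le|x_k|+2\tau$.

Summing yields $Q\tau\le2M|x_k|+3M\tau$. Since $Q>5M$, we get $|x_k|>\tau$. Now (5) with $l=k$ shows that the derivative is positive. □

## 4. A BALLOT INEQUALITY

Let $m_{(1)}\le\dots\le m_{(M)}$ be the sorted coordinates of $m\in[0,\infty)^M$. For $a>0$, define
$$F:=\{m:\ m_{(d)}\le ad\ \text{ for some } d\}.$$
Daniels [10] proved that $F$ has probability $aM$ under the uniform law on $[0,1]^M$ when $aM\le1$. We extend the upper bound to arbitrary smooth densities, with the same constant.

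**Lemma 4.** *Let $U\subset[0,\infty)^M$ be measurable and stable under increasing any coordinate. Let $q\ge0$ be $C^1$ and integrable on $U$. Then*
$$\int_{U\cap F}q\ \le\ a\int_U\sum_i(\partial_iq)_-.$$

**Proof.** Let $d=d(m)$ be the largest index with $m_{(d)}\le ad$, and let $d=0$ outside $F$. By maximality, $T(m):=\{i:m_i\le ad\}$ has exactly $d$ elements. Define
$$X_i(m):=\begin{cases}m_i/d,& i\in T(m),\\ a,& i\notin T(m),\end{cases}\qquad \Psi_t(m):=m+tX(m)\quad(t\ge0).$$
Since $0\le X_i\le a$, we have $\Psi_t(U)\subset U$.

The map $\Psi_t$ is injective. Indeed, the coordinates of $m'=\Psi_t(m)$ indexed by $T(m)$ are at most $a(d+t)$, while $m'_{(j)}>a(j+t)$ for all $j>d$. Thus $d$ is the largest $j$ with $m'_{(j)}\le a(j+t)$, or zero if there is none. The point $m'$ therefore determines $d$, then $T(m)$, then $m$.

On each of the finitely many sets where $T$ is constant, $\Psi_t$ is affine. Its determinant is $(1+t/d)^d\ge1+t$ on $F$, and $1$ elsewhere. For every measurable $\varphi\ge0$, a change of variables gives
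$$\int_U(1+t\,1_F)\,\varphi\circ\Psi_t\le\int_U\varphi. \tag{7}$$
Apply (7) first to $q$, then to $\psi:=\sum_i(\partial_iq)_-$:
$$t\int_{U\cap F}q\circ\Psi_t\le\int_U(q-q\circ\Psi_t)\le a\int_0^t\!\!\int_U\psi\circ\Psi_s\,ds\le ta\int_U\psi.$$
Divide by $t$, let $t\to0$ and use Fatou's lemma. □

**Proposition 2.** *For every $\lambda>0$, the best approximation has slope $\lambda$ with probability at least $1-\lambda\mathcal J$.*

**Proof.** Fix a support $I$, signs $(\omega_k)_{k\in I}$, and a vector $\mathbf e$ orthogonal to the atoms of $I$. For almost every $\mathbf e$ we have $\theta>0$. Put
$$\mathbf y(m):=\mathbf e+\sum_{k\in I}\omega_k(\theta+m_k)\mathbf g_k,\qquad q(m):=p(\mathbf y(m)).$$
Let $U$ be the set of $m\ge0$ for which $I$ is optimal for $\mathbf y(m)$. By Lemma 1, $U$ parametrizes all signals with this optimal support, these signs and this residual. By Lemma 3, $U$ is stable under increasing coordinates.

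With $a=\lambda\theta$, the slope condition fails exactly on $U\cap F$. Moreover $\partial_kq=\omega_k\langle\nabla p,\mathbf g_k\rangle$, and $q$ is integrable on $U$ for almost every $\mathbf e$.

Apply Lemma 4 and multiply by the constant Jacobian $\det(\mathbf\Phi_I^\star\mathbf\Phi_I)^{1/2}$. Then integrate over $\mathbf e$ and sum over $I$ and $\omega$. Almost every signal is counted once, and $\theta\le|\mathbf e|_1$, so the failure probability is at most $\lambda\mathcal J$. □

## 5. PROOF OF THE MAIN RESULTS

### 5.1. Proof of Theorem 1

Let $x'$ be supported in an $M$-set $J\ne I$. Put $h:=x-x'$, $C:=I\cap J$ and $D:=I\triangle J$, with $|D|=2d$. Multiplying (5) by $|h_l|$ and summing gives
$$\|\mathbf\Phi h\|^2\ge(1+\mu)\big(\|h\|_2^2-\|h\|_1^2/Q\big).$$
By the Cauchy–Schwarz inequality,
$$\frac{\|h\|_1^2}{Q}\le\|h_C\|_2^2+\frac{\|h_D\|_1^2}{Q-|C|}\le\|h_C\|_2^2+\frac{2d}{Q-M+d}\|h_D\|_2^2.$$
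Hence $\|\mathbf\Phi h\|^2\ge s_d\|h_D\|_2^2$. With $b:=\|h_{J\setminus I}\|_2$, we obtain
$$\|\mathbf e+\mathbf\Phi h\|^2-\|\mathbf e\|^2\ge s_d\Big(\sum_{j\le d}\alpha_j^2+b^2\Big)-2b|\mathbf e|_d\ge s_d\sum_{j\le d}\alpha_j^2-\frac{|\mathbf e|_d^2}{s_d}>0.\qquad\square$$

### 5.2. Proof of Theorem 2

If the best approximation has slope $4\nu$, then (6) gives
$$\Big(\sum_{j\le d}\alpha_j^2\Big)^{1/2}\ge\frac1{\sqrt d}\sum_{j\le d}\alpha_j>\sqrt d\,\theta\big(1+2\nu(d+1)\big)\ge\frac{\sqrt d\,|\mathbf e|_1}{s_d}\ge\frac{|\mathbf e|_d}{s_d},$$
so the test is passed.

If it has slope $2\nu$, then Lemma 2 applies at every step of OMP, because $H\ge\alpha_d$. OMP therefore selects exactly $I$. Both statements now follow from Proposition 2. □

### 5.3. Proof of Proposition 1

Let $I,x,\mathbf e$ describe the best approximation. Put $Z:=\operatorname{support}(c)$, $\mathbf v:=\mathbf y-\mathbf\Phi c$, $b:=|\mathbf v|_M/\sqrt M$ and $h:=x-c$. Then $\mathbf\Phi h=\mathbf v-\mathbf e$. Summing (5) over the at most $3M/2$ indices of $I\cup Z$ gives
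$$\tfrac7{10}\|h\|_1\le\tfrac32Mb+\tfrac12M|\mathbf e|_1,\qquad\text{so}\qquad \mu\|h\|_1\le\tfrac17(3b+|\mathbf e|_1).$$

Some $l\in I\setminus Z$ satisfies $|\langle\mathbf v,\mathbf g_l\rangle|\le\sqrt2\,b$. Lemma 1 and (5) give
$$|\mathbf e|_1\le(1+\mu)|h_l|\le\mu\|h\|_1+\sqrt2\,b,$$
hence $|\mathbf e|_1\le9b/4$. Since $\nabla p=-p\,\mathbf z/\sigma$, it follows that
$$\mathcal J\le\frac94\,\mathbb E\Big[\Big(|\mathbf z|_M+\frac{|\mathbf y_0-\mathbf\Phi c|_M}{\sigma}\Big)|\mathbf z|_M\Big].$$

Finally, $\mathbb P(\langle\mathbf z,\mathbf g_k\rangle^2>t)\le \exp(-t/2)$. Therefore $\mathbb E|\mathbf z|_M^2\le Mt+2L\exp(-t/2)$ for all $t\ge0$, and $t=2\log(L/M)$ gives the bound $\Lambda$. We conclude with $\nu\le5\mu/3$. □

## 6. SHARPNESS

Asymptotics in this section are as $M\to\infty$, and $\varepsilon:=M^{-1/3}$.

### 6.1. Dictionaries built from graphs

Take a graph on $L$ vertices, with $M<L\le M^3$. Let $W_{jk}$ equal $1$ on edges, $-1$ on non-edges and $0$ on the diagonal. Set
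$$\mu:=L^{-2},\qquad \delta:=\mu M,\qquad G:=\mathrm{Id}-\mu W,\qquad\mathbf\Phi:=G^{1/2},\qquad \mathbf y:=\mathbf\Phi(G^{-1}\mathbf 1+\delta\xi).$$
The $\xi_k$ are independent. Each is a uniform variable on a subinterval of $[0,4]$, possibly a point, plus an independent term $\varepsilon\zeta_k$, where $\zeta_k$ has density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$. Then (1) holds, $\mathbf y$ has a $C^1$ density, and the instance can be sampled to any polynomial precision in polynomial time.

For an $M$-set $I$, define
$$\phi_I(k):=\xi_k+\frac1M\sum_{j\in I}W_{kj},\qquad V(I):=\frac2M\sum_{k\in I}\xi_k+\frac1{M^2}\sum_{j,k\in I}W_{jk}.$$
Entrywise, $\mathbf\Phi^\star\mathbf y=\mathbf 1+\delta(\xi+O(\varepsilon))$. The approximation on $I$ has $x_k=1+O(\delta)$ for $k\in I$, by a Neumann series. Since $x+\mathbf\Phi^\star\mathbf e=\mathbf\Phi^\star\mathbf y+\mu Wx$, we get, uniformly in $I$ and $k$,
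$$x_k+\langle\mathbf e,\mathbf g_k\rangle=1+\delta\big(\phi_I(k)+O(\varepsilon)\big), \tag{8}$$
$$\|\mathbf y\|^2-\|\mathbf e\|^2=\langle\mathbf\Phi^\star\mathbf y,x\rangle=M+\delta M\big(V(I)+O(\varepsilon)\big). \tag{9}$$

Each construction below has a distinguished $M$-set $S$ on which the uniform variables range over $[0,w]$, with $1\le w\le4$. Let $\mathcal E$ be the event that, for every $j$, the $j$-th smallest of $(\xi_k)_{k\in S}$ is within $5\varepsilon$ of $wj/M$. The Dvoretzky–Kiefer–Wolfowitz inequality [13] bounds by $2\exp(-2M\varepsilon^2)$ the probability that the empirical distribution function of $M$ independent samples deviates anywhere by more than $\varepsilon$. Hence $\mathbb P(\mathcal E^c)\le2\exp(-2M^{1/3})$.

Write $t:=|I\setminus S|/M$. On $\mathcal E$,
$$\frac2M\sum_{k\in S\setminus I}\xi_k\ge wt^2-O(\varepsilon),\qquad\frac2M\sum_{k\in S}\xi_k=w+O(\varepsilon). \tag{10}$$

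**Lemma 5.** *Let $\gamma\ge M^{-1/7}$. Suppose that on $\mathcal E$, for all $M$-sets $I$, all $i\in S$ and all $j\notin S$,*
$$V(I)\le V(S)-\gamma t+O(\varepsilon),\qquad\phi_S(i)\ge\phi_S(j)+\gamma-O(\varepsilon).$$
*Then, for large $M$, $S$ is the unique optimal support on $\mathcal E$, and $\kappa\le1/w+o(1)$.*

**Proof.** On $\mathcal E$, an optimal $I$ has $t=O(\varepsilon/\gamma)=o(\gamma)$ by (9). Also $|\phi_I-\phi_S|\le2t$. If there were $i\in S\setminus I$ and $j\in I\setminus S$, then (8) would give
$$\langle\mathbf e,\mathbf g_i\rangle-x_j\ge\delta\gamma/2>\mu x_j,$$
contradicting Lemma 1. So $I=S$.

Let $q_k$ be the density of $\xi_k$. Then $\int(q_k')_-\le1/w$ for $k\in S$, and $\int(q_k')_-=O(1/\varepsilon)$ for all $k$. Differentiation along $\mathbf g_k$ is $\delta^{-1}\partial/\partial\xi_k$. By (8), the retained coefficients are positive and $|\mathbf e|_1=1+o(1)$. An index $k\notin S$ is retained only on $\mathcal E^c$, an event which does not involve $\xi_k$. Therefore
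$$\mathcal J\le\frac{1+o(1)}{\delta}\Big(\frac Mw+O(L/\varepsilon)\,\mathbb P(\mathcal E^c)\Big).$$
Since $\nu/\delta=(1+o(1))/M$, the bound on $\kappa$ follows. □

### 6.2. Reduction to a fixed success probability

Let $c=4$ in part (a) and $c=2$ in part (b), and put $f:=\min(1,c\kappa_0)$. Suppose that some procedure fails with probability at most $f-\eta$ whenever $\kappa\le\kappa_0$. Put $\pi:=f-\eta/2$, and fix $\kappa_1>1/c$ with $\pi\kappa_1<\kappa_0$.

*We claim that the procedure succeeds with probability at least $\eta/2$ on every instance of Section 6.1 with $\kappa\le\kappa_1$.*

Let $p$ be the density of such an instance, and let $p_R$ be the density of
$$\sum_{k\in S}R(2+\zeta_k)\mathbf g_k+\sum_{k\notin S}\zeta_k\mathbf g_k.$$
For large $R$, the optimal support under $p_R$ is always $S$, and $|\mathbf e|_1\le L$. So $p_R$ has $\mathcal J=O(LM/R)$. By convexity, $\pi p+(1-\pi)p_R$ has $\kappa\le\kappa_0$ for large $R$. The failure probability under $p$ is thus at most $(f-\eta)/\pi\le1-\eta/2$, as claimed.

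### 6.3. Proof of Theorem 3(a)

It is NP-hard to decide whether a graph $\Gamma_0$ on $n$ vertices has an $r$-clique. After adding vertices adjacent to all others, we may assume $n/2\le r\le n$. As in Motzkin and Straus [14], we read the clique number from a maximal edge density.

Replace each vertex by an independent set of size $n^{20}$, and each edge by a complete bipartite graph. Add a disjoint clique $S$ of size $M:=rn^{20}$. Choose
$$w:=4-\frac2{r-1},\qquad\gamma:=\frac1{2r^2},\qquad \xi_j:=2-\gamma+\varepsilon\zeta_j\quad(j\notin S).$$
For an $M$-set $I$ with $T:=I\setminus S$, direct computation gives
$$V(I)-V(S)=-2\gamma t+3t^2+\frac1{M^2}\sum_{j,k\in T}W_{jk}-\frac2M\sum_{k\in S\setminus I}\xi_k+O(\varepsilon). \tag{11}$$

*Suppose $\Gamma_0$ has no $r$-clique.* Then neither has $T$. By Turán's theorem, $T$ spans at most $(1-\frac1{r-1})|T|^2/2$ edges, so
$$\frac1{M^2}\sum_{j,k\in T}W_{jk}\le\Big(1-\frac2{r-1}\Big)t^2+O(\varepsilon).$$
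By (10) and (11), $V(I)\le V(S)-2\gamma t+O(\varepsilon)$ on $\mathcal E$. Moreover, $\phi_S\ge1-O(\varepsilon)$ on $S$ and $\phi_S=1-\gamma+O(\varepsilon)$ outside $S$. Lemma 5 shows that $S$ is optimal on $\mathcal E$ and that $\kappa\le1/4+o(1)\le\kappa_1$. The test accepts $S$ with probability at least $\eta/2-o(1)$.

*Suppose $\Gamma_0$ has an $r$-clique.* Let $I$ consist of all copies of its vertices. On $\mathcal E$,
$$V(I)-V(S)=4-\frac2r-w-2\gamma+O(\varepsilon)\ge2\gamma-O(\varepsilon).$$
By (9), $S$ is then not optimal. The test accepts $S$ with probability $o(1)$.

Repeating the experiment decides the clique problem in BPP. □

The same reduction applies to a test that receives a polynomial-length proof of optimality along with $I$. Beating $\min(1,4\kappa_0)$ in this way would give $\mathrm{coNP}\subset\mathrm{AM}$: the verifier samples $\mathbf y$ and asks for a proof that $S$ is optimal.

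### 6.4. Proof of Theorem 3(b)

Fix a rational $\beta\in(0,1/4]$ so small that $w:=2-4\beta$ satisfies $1/w<\kappa_1$. Take $G(L,\beta)$ with a planted clique $S$ of size $M=\lceil L^{1/3}\rceil$. Let all the uniform variables range over $[0,w]$, so that sampling $\mathbf y$ requires no knowledge of $S$.

With probability tending to one, the graph satisfies, for all $M$-sets $I$ and all $j\notin S$,
$$\frac1{M^2}\sum_{k,l\in I}W_{kl}=1-2(1-\beta)(2t-t^2)+O(\varepsilon),\qquad\frac1M\sum_{k\in S}W_{jk}=2\beta-1+O(\varepsilon).$$
Indeed, Hoeffding's inequality gives failure probabilities $\exp(-\Omega(M^{4/3}))$ and $\exp(-\Omega(M^{1/3}))$, against at most $L^M$ sets and $L$ vertices.

For such a graph, (10) gives on $\mathcal E$
$$V(I)-V(S)\le\big(w-2(1-\beta)\big)(2t-t^2)+O(\varepsilon)\le-2\beta t+O(\varepsilon).$$
Also, $\phi_S\ge1-O(\varepsilon)$ on $S$ and $\phi_S\le1-2\beta+O(\varepsilon)$ outside $S$. Lemma 5 applies with $\gamma=2\beta$, so the solver returns $S$ with probability at least $\eta/2-o(1)$.

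Running it on $L$ independent signals finds an $M$-clique with probability tending to one. With probability tending to one, $G(L,\beta)$ has no $M$-clique. This contradicts the hypothesis. □

## 7. DISCUSSION AND CONCLUSION

To certify a sparse approximation in an incoherent dictionary, it is enough that its sorted coefficients rise linearly above the level of the residual correlations. A smooth signal density produces such a slope except on a set of controlled probability. The resulting test has the best guarantee available in polynomial time, and it is still weaker, by a factor of two, than the guarantee for simply running OMP.

The lower bounds use specially designed densities and do not show that white noise is hard. We have also treated only the $\ell^0$ measure and the coherence. Extensions to the other admissible sparsity measures of [1], and to dictionaries controlled only through their Babel function, remain open.

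## A. APPENDIX: PROOF OF THEOREM 4

The algorithm combines OMP with Maurey's sampling argument [15]. Put $A:=\mathbf\Phi^\star\mathbf\Phi-\mathrm{Id}$ and $n:=\lceil7200R^2\log(4L)\rceil$. Start from $C=\emptyset$, write $d=M-|C|$ throughout, and repeat the following round, branching over every choice.

1. Choose a number between $0$ and $d$, and enlarge $C$ by that many OMP steps.
2. If now $d<4R$, try all completions of $C$ and stop this branch.
3. Otherwise choose an average $v$ of $n$ signed coordinate vectors, and a multiple $b$ of $d|\mathbf e^C|_1/(60R)$ in $[0,6d|\mathbf e^C|_1]$. Add to $C$ the $\lceil d/2\rceil$ indices $k\notin C$ with the largest scores $|\langle\mathbf e^C,\mathbf g_k\rangle-b(Av)_k|$.

Return the best support found. There are at most $1+\log_2M$ rounds, each with at most $(M+1)(360R+1)(2L)^n$ choices, and at most $L^{4R}$ completions. This gives the stated cost.

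By Proposition 2, it suffices to show that some branch reaches the optimal $I$ when $\theta>0$ and the slope is $\nu/R$. Suppose $C\subset I$. In step 1, continue as long as $d\ge1$ and $H>\theta(1+2\nu d)$. By Lemma 2, this keeps $C\subset I$. If then $d<4R$, step 2 finds $I$.

Otherwise $H\le5\theta/3$, and Lemma 2 gives $\|h\|_1\le\frac{25}{12}d\theta$. In particular $\|h\|_1\le3d\theta$ and $\|Ah\|_\infty\le\theta/2$. With $u:=x+\mathbf\Phi^\star\mathbf e$, we have
$$\langle\mathbf e^C,\mathbf g_k\rangle=u_k+(Ah)_k\qquad(k\notin C).$$
It follows that $\theta/2\le|\mathbf e^C|_1\le3\theta$. Some allowed $b$ is therefore within $d\theta/(20R)$ of $\|h\|_1$.

Draw $n$ independent indices with probabilities $|h_k|/\|h\|_1$, and give them the signs of $h$. The entries of $A$ are bounded by $\mu$. By Hoeffding's inequality and a union bound, some outcome $v$ satisfies
$$\big\|Av-Ah/\|h\|_1\big\|_\infty\le\mu/(60R).$$
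For these $b$ and $v$, every score is within $\mu d\theta/(10R)$ of $|u_k|$.

Outside $I$ we have $|u_k|\le|\mathbf e|_1$. By the slope condition and $d\ge4R$, at least $\lceil d/2\rceil$ indices of $I\setminus C$ satisfy
$$|u_k|\ge\alpha_{\lfloor d/2\rfloor+1}>\theta\Big(1+\frac{\mu d}{2R}\Big)\ge|\mathbf e|_1+\frac{\mu d\theta}{4R}.$$
Their scores exceed all scores outside $I$, so step 3 keeps $C\subset I$. By induction, this branch reaches $I$. □

## B. REFERENCES

[1] R. Gribonval, R. M. Figueras i Ventura, and P. Vandergheynst, "A simple test to check the optimality of a sparse signal approximation," *Signal Processing*, vol. 86, no. 3, pp. 496–510, 2006.

[2] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.*, vol. 24, 1995.

[3] Y. C. Pati, R. Rezaiifar, and P. S. Krishnaprasad, "Orthogonal matching pursuit: recursive function approximation with applications to wavelet decomposition," in *Proc. 27th Asilomar Conf.*, 1993.

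[4] X. Huo and X. Ni, "When do stepwise algorithms meet subset selection criteria?" *Ann. Statist.*, vol. 35, 2007.

[5] M. Pilanci, M. J. Wainwright, and L. El Ghaoui, "Sparse learning via Boolean relaxations," *Math. Program.*, vol. 151, 2015.

[6] A. C. Gilbert, S. Muthukrishnan, and M. J. Strauss, "Approximation of functions over redundant dictionaries using coherence," in *Proc. SODA*, 2003.

[7] J. A. Tropp, "Greed is good: algorithmic results for sparse approximation," *IEEE Trans. Inform. Theory*, vol. 50, 2004.

[8] C. Herzet, A. Drémeau, and C. Soussen, "Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay," *IEEE Trans. Inform. Theory*, vol. 62, 2016.

[9] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, 2006.

[10] H. E. Daniels, "The statistical theory of the strength of bundles of threads. I," *Proc. Roy. Soc. London A*, vol. 183, 1945.

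[11] B. Hajek, Y. Wu, and J. Xu, "Computational lower bounds for community detection on random graphs," in *Proc. COLT*, 2015.

[12] A. Beck and Y. C. Eldar, "Sparsity constrained nonlinear optimization: optimality conditions and algorithms," *SIAM J. Optim.*, vol. 23, 2013.

[13] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, 1990.

[14] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, 1965.

[15] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
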